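# A Short Proof of the Error Guarantee for Forest Matrix Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

The entries of the forest matrix of a digraph can be estimated from random spanning converging forests. The main theorem of Sun, Zhou and Zhang (KDD 2024) states that their algorithm SFQPlus attains a prescribed absolute error off the diagonal, and a prescribed relative error on it, from a number of forests that does not grow with the graph. In this paper, we give a short proof of this theorem from first principles. We write every query as the frequency of heads of one coin, and bound its error by comparing that coin with a second one. The proof treats all entries together, computes no variance, and gives slightly smaller sample sizes. We also reduce each of the two update rules for evolving graphs to a single counting identity. For edge deletion, the published statement must be read in terms of expected multiplicities, as a three-node example shows.

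## 1 Introduction

The forest matrix $\mathbf{\Omega}=(\mathbf I+\mathbf L)^{-1}=(\omega_{ij})$ of a graph with Laplacian $\mathbf L$ measures proximity between nodes, and it is used in centrality analysis and opinion dynamics [2, 3, 7]. Inverting $\mathbf I+\mathbf L$ is too expensive for large networks, so its entries are often estimated by sampling.

Sun, Zhou and Zhang [1] proposed the algorithm SFQPlus for this task. Their main theorem [1, Theorem 4.5] says that, for $\epsilon,\delta\in(0,1)$, the sample sizes

$$
l=\left\lceil \frac{1}{(2+d_j)^2}\Big(\frac1{2\epsilon^2}+\frac2{3\epsilon}\Big)\log\frac2\delta\right\rceil\quad(i\ne j),
\qquad
l=\left\lceil \Big(\frac1{4\epsilon^2}+\frac2{3\epsilon}\Big)\log\frac2\delta\right\rceil\quad(i=j)
\tag{1}
$$

suffice to estimate $\omega_{ij}$ with probability at least $1-\delta$. The error is at most $\epsilon$, absolute in the first case and relative in the second. Here $d_j$ is the out-degree of $j$.

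The proof in [1] establishes three variance lemmas, then applies a Bernstein-type inequality and a separate maximization in each case. It quotes that inequality [9], the matrix-forest theorem [6, 7], and two-sided bounds on $\omega_{ii}$ [3]. We use none of these as an input. Our contributions are the following.

(i) We prove the theorem from one identity and one tail estimate, each covering both cases (Theorem 4.3). The matrix-forest theorem is proved in a paragraph, so the argument is self-contained.

(ii) The proof removes the term $2/(3\epsilon)$ from the first sample size in (1) and reduces it in the second. It also avoids an unjustified step in the published off-diagonal argument.

(iii) For evolving graphs, we replace the bijection lemma and four-case analysis of [1] by one identity per update. This proves the insertion theorem as stated and the deletion theorem in a corrected form.

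## 2 Related Work

In this section, we describe the closest earlier work and the origin of the ideas that we use.

The estimators and update rules studied here are those of [1]. The diagonal estimator and its sample size first appeared in [2, Theorem 6.3], where the analysis rests on bounding the relative variance by $1/8$. The same constant enters our proof through the arithmetic-geometric mean inequality. Later papers treat signed graphs [4] and partial forest sampling [5]. We know of no proof of the full guarantee (1) other than the variance-based one.

The matrix-forest theorem is classical [6, 7]. Our proof of it adapts the device of switching the edge that leaves one node, which Pitman and Tang use for the harmonic tree formula [8, Section 2].

Bounding a tail by a change of measure is also classical, and Chen [12] gives a systematic account. The case $a=0$ of Lemma 4.2 is Hoeffding's inequality for coins [10]. The intermediate exponent $(q-p)^2/(2y(1-y))$ in its proof is that of Massart's binomial inequality [11], which we obtain by one application of Jensen's inequality.

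These tools are not new. Our contribution is to reduce the whole guarantee to a single comparison of two coins.

## 3 Preliminaries

In this section, we fix the notation, which follows [1].

### 3.1 Graph and Laplacian Matrix

Let $\mathcal G=(V,E)$ be a finite simple digraph. Write $N_i^+$ and $N_i^-$ for the sets of out-neighbors and in-neighbors of node $i$, and put $d_i=|N_i^+|$. The Laplacian is $\mathbf L=\mathbf D-\mathbf A$, where $\mathbf D=\operatorname{diag}(d_i)$ and $\mathbf A$ is the adjacency matrix. The $i$-th standard basis row vector is $\mathbf e_i$. Logarithms are natural.

### 3.2 Spanning Converging Forests and Forest Matrix

A *spanning converging forest*, or simply a *forest*, is a set $\phi\subseteq E$ with no directed cycle and with at most one edge leaving each node. Following its edges from node $i$ leads to a node $r_\phi(i)$ with no outgoing edge, called the *root* of $i$. For a forest $\psi$ and an edge $(u,v)\notin\psi$, the definition gives

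$$
\psi\cup\{(u,v)\}\text{ is a forest}\iff r_\psi(u)=u\ \text{ and }\ r_\psi(v)\ne u. \tag{2}
$$

Let $\mathcal F$ be the set of all forests of $\mathcal G$. A uniform element of $\mathcal F$ can be drawn by Wilson's algorithm [13], but the sampling method plays no role below. The forest matrix is $\mathbf\Omega=(\mathbf I+\mathbf L)^{-1}$.

## 4 Querying Entries of the Forest Matrix for Digraphs

In this section, we prove the error guarantee for SFQPlus.

### 4.1 Probabilistic Interpretation of the Entries

We start with the matrix-forest theorem. A reader who knows it may skip the proof.

**Lemma 4.1.** *If $\phi$ is uniform in $\mathcal F$, then $\mathbb P(r_\phi(i)=j)=\omega_{ij}$ for all $i,j\in V$.*

*Proof.* Let $\mathbf Q$ be the matrix of these probabilities. Row $i$ of $(\mathbf I+\mathbf L)\mathbf Q-\mathbf I$ is the average over $\mathcal F$ of

$$
X(\phi)=(\mathbf e_{r_\phi(i)}-\mathbf e_i)+\sum_{k\in N_i^+}(\mathbf e_{r_\phi(i)}-\mathbf e_{r_\phi(k)}).
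$$

Group the forests by the forest $\psi$ that remains when the edge leaving $i$, if any, is removed. Put $K=\{i\}\cup\{k\in N_i^+:r_\psi(k)\neq i\}$. By (2), the group of $\psi$ is $\{\phi_h:h\in K\}$, where $\phi_i=\psi$ and $\phi_h=\psi\cup\{(i,h)\}$ for $h\ne i$. In $\phi_h$, the nodes rooted at $i$ in $\psi$ have root $r_\psi(h)$, and all other nodes keep their roots. Hence

$$
\sum_{h\in K}X(\phi_h)=\sum_{h\in K}\sum_{k\in K}(\mathbf e_{r_\psi(h)}-\mathbf e_{r_\psi(k)})=\mathbf 0 .
$$

Thus $(\mathbf I+\mathbf L)\mathbf Q=\mathbf I$. ∎

### 4.2 The Estimator as a Coin Frequency

In this subsection, we put the two branches of SFQPlus into one formula. For a query $(i,j)$, set

$$
(a,\,c,\,S)=
\begin{cases}
(0,\ 2+d_j,\ N_j^-\cup\{j\}) & \text{if } i\ne j,\\
(1,\ 1+d_j,\ N_j^-) & \text{if } i=j.
\end{cases}
$$

Given $l$ independent uniform forests, let $s$ be the fraction of them in which the root of $i$ lies in $S$. The output of SFQPlus [1, Algorithm 2] is $\overline\omega_{ij}=(a+s)/c$.

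By Lemma 4.1, $s$ is the frequency of heads in $l$ independent tosses of a coin with bias $p=\sum_{k\in S}\omega_{ik}$. The $(i,j)$ entry of $\mathbf\Omega(\mathbf I+\mathbf L)=\mathbf I$ reads $(1+d_j)\omega_{ij}=a+\sum_{k\in N_j^-}\omega_{ik}$. Adding $\omega_{ij}$ to both sides when $i\neq j$, we obtain

$$
\omega_{ij}=\frac{a+p}{c},\qquad\text{while}\qquad \overline\omega_{ij}=\frac{a+s}{c}. \tag{3}
$$

In particular, the estimator is unbiased. From here on, the graph plays no role.

### 4.3 Error Guarantee

By (3), it remains to compare $s$ with $p$. The idea is that every bad sequence of tosses is exponentially more likely for a second coin, whose bias sits at the error threshold.

**Lemma 4.2.** *Let $s$ be the frequency of heads in $l$ independent tosses of a coin with bias $p$. For $a\in\{0,1\}$ and $\eta>0$,*

$$
\mathbb P\big(|s-p|>\eta(1+ap)\big)\le 2e^{-l\kappa},
\qquad\text{where}\quad \kappa=\frac{2(1+a)\eta^2}{(1+a\eta/3)^2}.
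$$

*Proof.* We may assume $0<p<1$, since otherwise $s=p$ almost surely. Let $q$ be either of the thresholds $p\pm\eta(1+ap)$. Let $B$ be the set of toss sequences whose frequency lies strictly beyond $q$, as seen from $p$.

Take a sequence in $B$, with frequency $t$. Then $q$ is strictly between $p$ and $t$, so $0<q<1$. Under bias $x$, the sequence has probability $e^{l\Lambda(x)}$, where

$$
\Lambda(x)=t\log x+(1-t)\log(1-x),\qquad \Lambda'(x)=\frac{t-x}{x(1-x)}.
$$

On the interval $J$ between $p$ and $q$ we have $|t-x|\ge|q-x|$. The weight $|q-x|$ on $J$ has mass $(q-p)^2/2$ and center of mass $y=p+(q-p)/3$. Therefore

$$
\Lambda(q)-\Lambda(p)\ \ge\ \int_J\frac{|q-x|}{x(1-x)}\,dx
\ \ge\ \frac{(q-p)^2}{2y(1-y)}
\ \ge\ \frac{2(1+a)(q-p)^2}{(1+ay)^2}
\ \ge\ \kappa .
$$

The second step is Jensen's inequality for the convex function $\frac1x+\frac1{1-x}$. The third is $4\alpha\beta\le(\alpha+\beta)^2$ with $\alpha=(1+a)y$ and $\beta=1-y$. The last uses $|q-p|=\eta(1+ap)$, which gives $1+ay\le(1+ap)(1+a\eta/3)$.

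Summing over $B$, with subscripts denoting the bias, we get $\mathbb P_p(B)\le e^{-l\kappa}\,\mathbb P_q(B)\le e^{-l\kappa}$. Adding the bounds for the two thresholds proves the lemma. ∎

**Theorem 4.3.** *Let $\epsilon,\delta\in(0,1)$, and run SFQPlus on $l$ independent uniform forests of any digraph $\mathcal G$.*

*(a) If $i\ne j$ and $l\ge\dfrac{1}{2\epsilon^2(2+d_j)^2}\log\dfrac2\delta$, then with probability at least $1-\delta$,*
$$\omega_{ij}-\epsilon\le\overline\omega_{ij}\le\omega_{ij}+\epsilon .$$

*(b) If $i=j$ and $l\ge\Big(\dfrac1{2\epsilon}+\dfrac16\Big)^2\log\dfrac2\delta$, then with probability at least $1-\delta$,*
$$(1-\epsilon)\omega_{ii}\le\overline\omega_{ii}\le(1+\epsilon)\omega_{ii}.$$

*In particular, both conclusions hold for the sample sizes (1).*

*Proof.* By (3), the estimate in (a) fails exactly when $|s-p|>(2+d_j)\epsilon$, and the estimate in (b) fails exactly when $|s-p|>\epsilon(1+p)$. Apply Lemma 4.2 with $(a,\eta)=(0,(2+d_j)\epsilon)$ and $(a,\eta)=(1,\epsilon)$, respectively. In both cases the hypothesis on $l$ says that $2e^{-l\kappa}\le\delta$.

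The first size in (1) clearly satisfies (a). The second satisfies (b), because

$$
\Big(\frac1{2\epsilon}+\frac16\Big)^2=\frac1{4\epsilon^2}+\frac1{6\epsilon}+\frac1{36}<\frac1{4\epsilon^2}+\frac2{3\epsilon}. \qquad ∎
$$

Theorem 4.3 thus contains [1, Theorem 4.5] at full strength. It also closes a small gap there. For $i\ne j$, the published proof uses $M\epsilon\omega_{ij}/3$ where its Lemma 4.4 supplies $M\epsilon/3$, with $M=1/(2+d_j)$. Without the extra factor $\omega_{ij}$, that calculation divides the term $2/(3\epsilon)$ in (1) only by $2+d_j$, not by its square. Part (a) shows that this term can be omitted altogether.

## 5 Updating the Forest List for Evolving Graphs

In this section, we turn to the two update theorems of [1]. The proof of the main theorem does not depend on them.

### 5.1 Problem Statement

An update inserts or deletes an edge $e=(u,v)$. It transforms a random list of forests of the old graph into a list of forests of the new graph. Let $m(\phi)$ and $m'(\phi)$ count the copies of $\phi$ before and after the update.

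We say that a list has *equal inclusion probabilities* if $\mathbb P(m(\phi)\ge1)$ is the same for all forests $\phi$ of its graph. We call it *balanced* if $\mathbb E\,m(\phi)$ is the same for all of them. A list of independent uniform forests has both properties, and the question is which of them an update preserves.

### 5.2 Edge Insertion

By (2), the rule Insert-Update [1, Algorithm 3] keeps each listed forest $\psi$, and also appends $\psi\cup\{e\}$ whenever that is a forest.

**Theorem 5.1.** *After Insert-Update, $m'(\phi)=m(\phi\setminus\{e\})$ for every forest $\phi$ of the new graph. Hence both equal inclusion probabilities and balance are preserved.*

*Proof.* Each copy of $\psi$ produces exactly the forests $\phi$ with $\phi\setminus\{e\}=\psi$, once each. Moreover, $\phi\setminus\{e\}$ is always a forest of the old graph. ∎

This contains the insertion theorem of [1, Section 5.2].

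### 5.3 Edge Deletion

By (2), the rule Delete-Update [1, Algorithm 4] acts on each listed forest as follows. If the forest contains $e$, that edge is removed. Otherwise, the forest is kept once if $e$ could be added to it, and twice if not.

For a forest $\psi$ of the new graph, put $\psi^*=\psi\cup\{e\}$ if this is a forest, and $\psi^*=\psi$ otherwise.

**Theorem 5.2.** *After Delete-Update, $m'(\psi)=m(\psi)+m(\psi^*)$ for every forest $\psi$ of the new graph. Hence balance is preserved.*

*Proof.* Only $\psi$ and $\psi^*$ can produce $\psi$. If they differ, each produces it once, and if they coincide, $\psi$ produces it twice. Both are forests of the old graph, so the common expected multiplicity doubles. ∎

The deletion theorem of [1, Section 5.3] is worded in terms of inclusion probabilities. Read literally, it is false, even for the graph used to illustrate it there.

**Example 5.3.** The cycle $1\to2\to3\to1$ has seven forests, namely the proper subsets of its edge set. Sample $l$ of them independently and uniformly, and delete $e=(3,1)$. The empty forest arises from $\emptyset$ and from $\{e\}$, so it is included with probability $1-(5/7)^l$. The path $\{(1,2),(2,3)\}$ arises only from itself, so it is included with probability $1-(6/7)^l$. Both have expected multiplicity $2l/7$.

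Balance is therefore the property that deletion preserves. It does not make the updated list an independent uniform sample, so Theorem 4.3, like its original, concerns freshly sampled lists. We make no claim about the accuracy of updated lists, or about the pruning step and running times discussed in [1].

## 6 Conclusions

In this paper, we gave a self-contained proof of the error guarantee for SFQPlus. Identity (3) turns each query into a coin frequency, and one change of bias yields both the absolute and the relative bound, with slightly smaller sample sizes than before. Each update rule reduces to one identity for multiplicities. A natural next problem is to find an equally simple error bound for the dependent lists that arise after many updates.

## References

[1] H. Sun, X. Zhou, and Z. Zhang. Fast computation for the forest matrix of an evolving graph. *KDD*, 2024. arXiv:2409.05503.

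[2] H. Sun and Z. Zhang. Efficient computation for diagonal of forest matrix via variance-reduced forest sampling. *WWW*, 2024. arXiv:2606.26599.

[3] H. Sun and Z. Zhang. Opinion optimization in directed social networks. *AAAI*, 2023.

[4] H. Sun and Z. Zhang. Fast estimation for forest matrix of signed graphs. *ICML*, 2026. arXiv:2606.26608.

[5] H. Sun, Y. Sun, X. Zhou, and Z. Zhang. Fast computation and optimization for opinion-based quantities of Friedkin-Johnsen model. arXiv:2606.26601.

[6] S. Chaiken. A combinatorial proof of the all minors matrix tree theorem. *SIAM J. Algebraic Discrete Methods* 3 (1982), 319–329.

[7] P. Chebotarev and E. Shamis. The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control* 58 (1997), 1505–1514.

[8] J. Pitman and W. Tang. Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* 24 (2018), 1942–1972.

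[9] F. Chung and L. Lu. Concentration inequalities and martingale inequalities: a survey. *Internet Mathematics* 3 (2006), 79–127.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[11] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18 (1990), 1269–1283.

[12] X. Chen. A likelihood ratio approach for probabilistic inequalities. arXiv:1308.4123.

[13] D. B. Wilson. Generating random spanning trees more quickly than the cover time. *STOC*, 1996, 296–303.
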